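# Learning Range Restricted Horn Expressions with Some Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Range restricted Horn expressions are known to be learnable from entailment when clauses carry no inequalities, and also when they carry all of them. For bounded arity and a bounded number of variables, both cases are polynomial. We determine what happens in between. If clauses have at most $t$ terms and an arbitrary set of inequalities, the total size of the queries needed is $n^{t+O(1)}$ for each fixed $t$, where $n$ bounds the other parameters. An algorithm achieves exponent $t+5$, and no algorithm achieves an exponent below $t-2$, even with one variable per clause. For learners whose hypotheses have short clauses, one ground inequality already causes exponential cost, and randomised polynomial time is possible for a fixed $t\ge4$ if and only if NP = RP.

**Keywords:** computational learning theory, Horn expressions, inequalities, learning from entailment, lower bounds

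## 1 Introduction

In *learning from entailment* [FP93], a learner identifies an unknown expression by asking which clauses it implies and by proposing hypotheses. Khardon proved that function free Horn expressions can be learned in this way [Kha99a], and extended the result to range restricted expressions with function symbols [Kha99b].

Arias and Khardon [AK00a] gave a direct algorithm for two classes of range restricted expressions. In the first, clauses contain no inequalities. In the second, each clause contains the inequality between every two of its terms (see also [AK00b]). With the improved analysis of [AK02], the bounds for both classes are exponential only in the arity and in the number of variables per clause. In particular, they are polynomial in the number $t$ of terms per clause.

Since almost the same algorithm handles both extremes, one expects it to handle clauses with *some* inequalities. To our knowledge this case has not been studied in the presence of function symbols. We show that it is learnable, but that it is much harder than either extreme. The degree of the polynomial is $t$ up to an additive constant, however few variables there are. This bound uses no complexity assumption.

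The reason is that a clause with an inequality can force an equation. Consider the clause
$$p(c,f(c)),\ c\ne f(c)\ \to\ q(c),$$
which Example 5 of [AK00a] uses to show that adding inequalities weakens an expression. In any model where $p(c,f(c))$ is true and $q(c)$ is false, we have $f(c)=c$. A counterexample can therefore depend on a target clause whose terms it does not contain, and the learner must search for those terms.

Several ideas come from earlier work. The algorithm uses the refinement scheme and invariant of Angluin, Frazier and Pitt [AFP92]. It treats function values as facts, as flattening does in [Kha99b]. The query lower bounds are adversary arguments in the style of [Ang90]. The first follows the pattern used by Konev et al. [KLOW18] for the description logic $\mathcal{EL}$, in which exponentially many counterexamples avoid a hidden word. The idea of making membership queries useless is from [AnK95], where it is realised with digital signatures; here it is realised with a chain of equations. Deriving hardness by simulating the oracles follows [AHHP98].

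Section 2 fixes the setting. Sections 3 and 4 present and analyse the algorithm. Section 5 proves the lower bounds on queries, Section 6 treats running time, and Section 7 sets the results beside the known ones.

## 2 Preliminaries

### 2.1 Range Restricted Horn Expressions with Inequalities

The signature has $s$ predicates and $d$ function symbols, constants included. All arities are between $0$ and a fixed constant $a\ge1$.

A *clause* has the form $A,\Delta\to b$, where $A$ is a finite set of atoms, $\Delta$ is a set of inequalities $u\neq v$, and $b$ is an atom. Variables are universally quantified. We write $Terms(A)$ for the set of terms and subterms of $A$. All clauses are *range restricted*: every term of $\Delta$ and $b$ belongs to $Terms(A)$. As in [AK00a], an inequality is true when its two sides denote different objects.

A clause is *plain* if $\Delta$ is empty. It is *fully inequated* if $\Delta$ relates every two distinct members of $Terms(A)$. An *expression* is a finite conjunction of clauses.

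### 2.2 The Learning Model

The target $T$ has $m$ clauses, each with at most $t$ distinct terms and at most $k$ variables. We take $t\ge2$. The learner is given the signature and $t$.

A membership query presents a clause $D$ and is told whether $T\models D$. An equivalence query presents an expression $H$. If $H$ is equivalent to $T$, the answer is "Yes" and learning ends. Otherwise the answer is a clause implied by exactly one of them. This counterexample is *positive* if $T$ implies it.

The *size* of a clause is its number of distinct terms plus its number of literals. The *cost* of a run is the number of queries plus the total size of the clauses in them. Let $e$ be the largest number of terms in a counterexample received so far, and put
$$n=\max(m,s,d,e).$$
As usual, bounds on cost and time must hold at every moment of the run.

A learner is *short* if each clause of each hypothesis has at most $\mathrm{poly}(s,d,t)$ terms. The algorithms of [AK00a] are short, and so is ours: their hypothesis clauses have at most $t$ terms.

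### 2.3 Some definitions

**Definition 1 (Diagram)** A *diagram* consists of a set of elements and a set of *facts*. A fact is an atom over the elements or an *entry* $f(v_1,\dots,v_j)=v$. No two entries have the same left-hand side. An interpretation is thus a diagram with no missing entries.

**Definition 2 (Match, violation)** Let $\tau$ be a set of terms closed under subterms. A *match* of $\tau$ in a diagram $I$ is a map $h$ from $\tau$ to elements such that $f(h(u_1),\dots,h(u_j))=h(u)$ is a fact for every $u=f(u_1,\dots,u_j)$ in $\tau$. The diagram *violates* $A,\Delta\to b$ if some match of $Terms(A)$ makes $A$ and $\Delta$ true and $b$ false. It *satisfies* an expression if it violates none of its clauses, and otherwise it violates the expression.

**Lemma 1** *(a) If a diagram satisfies $T$, it still does so after restriction to a subset of its elements, or after the addition of elements occurring in no fact.*

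*(b) $T\not\models D$ if and only if some diagram satisfies $T$ and violates $D$. The diagram can be chosen with no more elements than $D$ has terms.*

**Proof.** (a) A violation in a restriction is a violation in the whole diagram. A violating match uses only elements that occur in facts.

(b) An interpretation is a diagram, which gives one direction. Conversely, restrict the given diagram to the image of a match violating $D$. By (a) it still satisfies $T$. As in Lemma 5 of [AK00a], add an element $*$ occurring in no atom, and give every missing entry the value $*$. If the atoms of an antecedent are true in this interpretation, none of their subterms has value $*$. So it falsifies exactly the clauses that the restricted diagram violates. ■

The proof also shows that finite and unrestricted interpretations give the same implication relation.

**Definition 3 (Term diagram)** Let $A$ be a set of atoms and $E$ a set of equations, with variables treated as further constants. The elements of $M(A,E)$ are the classes of terms under the congruence generated by $E$. Its entries are the natural ones, and its atoms are those given by $A$.

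If $A$ and $E$ hold in an interpretation $J$ under some assignment, evaluation of terms maps $M(A,E)$ into $J$ and preserves facts. We then say that $M(A,E)$ *maps to* $J$. In that case, inequalities true in $J$ are true in $M(A,E)$, and atoms false in $J$ are false in $M(A,E)$.

## 3 The Algorithm

The algorithm stores small diagrams. These may contain entries such as $f(1)=1$, which no antecedent can state. It therefore considers all the ways of describing part of a diagram by at most $t$ terms.

**Definition 4 (Lift)** Let $h$ be a match in $I$ of a set $\tau$ of at most $t$ terms. Let $A_h$ be the set of atoms over $\tau$ that $h$ makes true, and $\Delta_h$ the set of inequalities over $\tau$ that it makes true. Suppose that $Terms(A_h)=\tau$, and let $b$ be an atom over $\tau$ that $h$ makes false. Then $A_h,\Delta_h\to b$ is a *lift* of $I$. Lifts are taken up to renaming of variables.

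The set of lifts implied by $T$ is denoted $valid(I)$. It is computed with one membership query per lift.

**Example 1** Let $I$ have the facts $c=1$, $f(1)=1$ and $r(1)$. For $t=2$, its lifts include $r(x)\to q(x)$ and $r(c),r(f(c))\to q(c)$.

Write $[t]=\{1,\dots,t\}$. Diagrams on $[t]$ are intersected as sets of facts.

> 1. Let $S$ be the empty sequence and $H$ the empty expression.
> 2. While the equivalence query on $H$ returns a counterexample $C$:
>    - (a) Find a diagram $I$ with at most $e$ elements that satisfies $H$ and violates $C$.
>    - (b) Find a lift in $valid(I)$ and restrict $I$ to the image of its match. Rename the elements and add unused ones to obtain a diagram $X$ on $[t]$.
>    - (c) Find the first $I_i$ in $S$ with $I_i\not\subseteq X$ and $valid(I_i\cap X)\neq\emptyset$. Replace it by $I_i\cap X$. If there is none, append $X$ to $S$.
>    - (d) Let $H$ consist of the clauses of $valid(I_i)$ for all $I_i$ in $S$.
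> 3. Return $H$.

Figure 1: The learning algorithm

## 4 Proof of correctness

We first show that lifts let the learner test whether a diagram violates $T$. We then bound the length of $S$ and count the queries.

**Lemma 2** *A diagram violates each of its lifts. If $I$ violates a clause $A,\Delta\to b$ of $T$ via $h$, then $A_h,\Delta_h\to b$ belongs to $valid(I)$. Hence $I$ violates $T$ if and only if $valid(I)\ne\emptyset$.*

**Proof.** The first statement holds by definition. For the second, $A\subseteq A_h$ and $\Delta\subseteq\Delta_h$, so the clause is a lift and follows from $T$. The third follows from these and Lemma 1(b). ■

**Lemma 3** *Steps 2(a) and 2(b) succeed, and $X$ satisfies $H$ and violates $T$.*

**Proof.** Since $T\models H$, the counterexample is positive. By Lemma 1(b), the diagram $I$ exists and violates $T$. By Lemma 2 it has a valid lift. The diagram $X$ violates this lift and hence violates $T$. It satisfies $H$ by Lemma 1(a). ■

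An *instance* consists of a clause $A,\Delta\to b$ of $T$ and a map $h:Terms(A)\to[t]$ that makes $\Delta$ true. There are at most $mt^t$ instances. A diagram on $[t]$ *covers* the instance if $h$ is a match that makes $A$ true. It *violates* the instance if, in addition, it lacks $h(b)$. Covering amounts to containing a fixed set of facts.

**Lemma 4** *If $X$ violates an instance covered by $I_i$, then step 2(c) replaces some $I_j$ with $j\le i$.*

**Proof.** The diagram $I_i\cap X$ violates the instance, so it has a valid lift. It remains to show that $I_i\not\subseteq X$.

Suppose $I_i\subseteq X$. Then $I_i$ also violates the instance, and its lift $A_h,\Delta_h\to b$ is in $H$ by Lemma 2. The same map $h$ shows that $X$ violates this lift. This contradicts Lemma 3. ■

**Lemma 5 (Invariant)** *If $i<j$, then no instance violated by $I_j$ is covered by $I_i$. Consequently $|S|\le mt^t$.*

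**Proof.** We use induction on the updates. Appending $X$ preserves the property by Lemma 4.

Suppose $I_j$ is replaced by $I_j\cap X$. This diagram covers no new instance, so the property can fail only if it violates an instance covered by some $I_i$ with $i<j$. Both $I_j$ and $X$ then cover that instance, and one of them violates it. For $I_j$ this contradicts the induction hypothesis. For $X$ it contradicts Lemma 4.

Every member of $S$ violates some instance, and no two members violate the same one. ■

**Theorem 6** *The algorithm identifies every range restricted Horn expression with inequalities, using $O(m(s+d)t^{t+a})$ equivalence queries and cost $t^{O(t)}n^{t+5}$. For fixed $t$ it runs in polynomial time given an NP oracle.*

**Proof.** A diagram on $[t]$ has at most $(s+d)t^a$ facts, and each replacement removes at least one. With Lemma 5 this bounds the number of iterations, which is at most $t^{O(t)}n^2$.

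To specify a matched set of terms in a diagram with $v$ elements, list the terms with subterms first. Each of the $t$ positions is blank, or a variable with a value, or a function symbol applied to earlier positions. So there are at most $st^a(1+v+dt^a)^t$ lifts, each of size $O(st^a+t^2)$. For $v\le\max(e,t)$ their total size is $t^{O(t)}n^{t+2}$. An iteration, including its equivalence query, uses the lifts of $O(mt^t)$ diagrams. Multiplying gives the cost.

For fixed $t$, every step except 2(a) takes polynomial time. Step 2(a) is an NP search problem: guess the diagram and a match violating $C$, and check at most $e^t$ maps for each clause of $H$. ■

## 5 Lower bounds

Both bounds use a family of targets $T_\sigma$. The teacher keeps a set of surviving indices $\sigma$ and gives answers that are correct for all of them. Each query removes few indices, and no equivalence query succeeds while an index survives.

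### 5.1 One inequality

Let $L\geq2$, $t=2L$ and $N=\lceil L\log_2L\rceil$. The function symbols are a constant $c$, a unary $f$ and a binary $g$. For $\sigma=(j_1,\dots,j_L)\in\{0,\dots,L-1\}^L$ put
$$w_\sigma=g(f^{j_1}(c),\,g(f^{j_2}(c),\dots g(f^{j_L}(c),c)\dots)).$$
This term has at most $t$ distinct subterms. Write $w_0$ for the term in which every $j_i$ is $0$. The target $T_\sigma$ has the clauses
$$\begin{aligned}
&p(c,f(c)),\ c\ne f(c)\to q(c),\\
&r_{i\beta}(w_\sigma)\to r_i(w_\sigma)\qquad(1\le i\le N,\ \beta\in\{0,1\}),\\
&r_1(w_\sigma),\dots,r_N(w_\sigma)\to q(c).
\end{aligned}$$
Call a clause *collapsing* if its antecedent contains $p(c,f(c))$ and its consequent is $q(c)$.

**Lemma 7** *All targets $T_\sigma$ for which $w_\sigma$ does not occur in $D$ agree on whether they imply $D$. If they imply it, then $D$ is collapsing or a tautology.*

**Proof.** Let $D$ be $A,\Delta\to b$. Suppose it is collapsing. Any interpretation that falsifies $D$ and satisfies the first target clause has $f(c)=c$. All the terms $w_\sigma$ then have the same value, so the interpretation satisfies all targets or none.

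Suppose $D$ is neither collapsing nor a tautology. Take $M(A,\emptyset)$, and add the fact $q(c)$ unless $b=q(c)$. This diagram violates $D$ and satisfies the first target clause. No atom holds of $w_\sigma$, so it satisfies the other clauses too. ■

**Theorem 8** *Every learner can be made to incur cost at least $(t/2)^{t/2}$ on some $T_\sigma$, while every counterexample it has received either has at most $t$ terms or is a clause of its own hypothesis. For a short learner, $n$ is then polynomial in $t$.*

**Proof.** On each query, the teacher removes every $\sigma$ for which $w_\sigma$ occurs in the query. Some index survives while the cost is below $L^L$. Membership queries are answered by Lemma 7.

Consider a hypothesis $H$. If one of its clauses is not implied by the surviving targets, the teacher returns that clause. So assume that they imply $H$. For $z\in\{0,1\}^N$ put
$$A_z=\{p(c,f(c)),\,r_{1z_1}(w_0),\dots,r_{Nz_N}(w_0)\},\qquad M_z=M(A_z,\{f(c)=c\}).$$
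Every target implies $A_z\to q(c)$, and $M_z$ violates this clause.

We claim that each clause $D$ of $H$ is violated by at most one $M_z$. Suppose that $M_z$ and $M_{z'}$ both violate it, with $z_i\ne z'_i$. Then $D$ is collapsing, and its antecedent uses neither $r_{i0}$ nor $r_{i1}$. Delete $r_{iz_i}(w_0)$ from $M_z$ and add $r_l(w_0)$ for all $l\ne i$. The result satisfies every target and still violates $D$, a contradiction.

Since $H$ has fewer than $L^L\le2^N$ clauses, some $M_z$ satisfies it. The teacher returns $A_z\to q(c)$, which has $L+2\le t$ terms. ■

Each of these targets is a ground plain expression together with one fixed, fully inequated clause. By Theorem 6, their cost for short learners is $t^{\Theta(t)}$ when counterexamples have polynomial size.

### 5.2 The exponent

A learner that is not short could make $e$ large by having its own long clauses returned to it. The next construction keeps all counterexamples small, whatever the learner does. Its hidden terms are separated from the counterexamples by a chain of equations. A query that completes the chain is always answered "Yes", and any other query must guess a hidden term to learn anything.

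The *equation* of a clause with a single inequality $u\ne v$ is $u=v$. From now on $q$ is a predicate of arity $0$.

**Definition 5 (Forced equations)** Let $G$ be a set of ground clauses, each with one inequality and consequent $q$. Then $E_G(A)$ is the least set $E$ containing the equation of every clause of $G$ whose antecedent atoms hold in $M(A,E)$.

By induction, these equations hold in every model of $G$ in which $A$ is true and $q$ is false. Thus $M(A,E_G(A))$ maps to every such model.

Fix $t\ge4$ and let $L=t-2$. For $\nu\ge2$ put $N=L\nu$, and divide $1,\dots,N$ into $L$ blocks of size $\nu$. The signature has:

- constants $c_0,\dots,c_N$ and $o_1,\dots,o_{L+1}$;
- a unary function $g$, and unary functions $f_{i\beta}$ for $1\le i\le N$ and $\beta\in\{0,1\}$, the latter called *letters*;
- unary predicates $p_0,\dots,p_{L+1}$, and $q$.

Give $c_i$ *level* $0$, give $g(c_i)$ level $1$, and give $o_j$ level $j$. If $i$ is in block $j$ and $u$ has level $j$, give $f_{i\beta}(u)$ level $j+1$. Let $\langle u_1,u_2,\dots\rangle$ be the set of atoms $p_\ell(v)$, where $v$ ranges over the listed terms and their subterms, and $\ell$ is the level of $v$.

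The expression $B$ has the following clauses, where $j$ is the block of $i$:
$$\begin{array}{ll}
\text{(sort)}&p_\ell(x),\,p_{\ell'}(x)\to q\qquad(\ell<\ell'),\\
\text{(start)}&\langle g(c_0),o_1,o_{L+1}\rangle,\ g(c_0)\ne o_1\to q,\\
\text{(step }i,\beta)&\langle f_{i\beta}(o_j),o_{j+1}\rangle,\ f_{i\beta}(o_j)\ne o_{j+1}\to q,\\
\text{(link }i,\beta)&\langle f_{i\beta}(o_j),c_{i-1},c_i\rangle,\ c_{i-1}\ne c_i\to q.
\end{array}$$

Let $\sigma=(i_1,\dots,i_L)$ with $i_j$ in block $j$. There are $\nu^L$ such sequences. A *$\sigma$-word* is any of the $2^L$ terms
$$f_{i_L\beta_L}(\cdots f_{i_1\beta_1}(g(c_N))\cdots).$$
The target $T_\sigma$ consists of $B$ and the clauses $\langle w\rangle\to q$ for all $\sigma$-words $w$. Every clause has at most $t$ terms.

Every inequality missing from these clauses is between terms of different levels. When the antecedent atoms are true and $q$ is false, the sort clauses make such terms distinct. So adding all missing inequalities gives an equivalent, *fully inequated* target.

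For $z\in\{0,1\}^N$, let $C_z$ be the plain clause with consequent $q$ whose antecedent collects the antecedent atoms of (start) and of (link $i,z_i$) for all $i$.

Let $M_z$ be the diagram with elements $0,\dots,L+1$ and atoms $p_\ell(\ell)$. Its entries are $c_i=0$, $o_j=j$, $g(0)=1$, and $f_{iz_i}(j)=j+1$ for $i$ in block $j$.

**Lemma 9** *Every $T_\sigma$ implies every $C_z$. The diagram $M_z$ satisfies $B$ and violates $C_z$.*

**Proof.** Suppose a model of $T_\sigma$ falsifies $C_z$. The links give $c_0=c_N$, so (start) gives $g(c_N)=o_1$. The antecedent of $C_z$ also contains the antecedent atoms of each (step $i,z_i$), so $f_{iz_i}(o_j)=o_{j+1}$.

Take the $\sigma$-word $w$ with $\beta_j=z_{i_j}$. Its subterms have the values of $c_N,o_1,\dots,o_{L+1}$. Hence $\langle w\rangle$ is true, and so is $q$, a contradiction.

In $M_z$, each element has one level, and any inequality of $B$ whose sides can be matched is false. The antecedent of $C_z$ is true and $q$ is false. ■

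Say that $D$ *mentions* $\sigma$ if one of its terms arises from a $\sigma$-word by replacing $c_N$ with some $c_l$, possibly $c_N$ itself. Each term accounts for at most one $\sigma$.

**Lemma 10** *All targets $T_\sigma$ with $\sigma$ not mentioned by $D$ agree on whether they imply $D$.*

**Proof.** Let $D$ be $A,\Delta\to b$. If $B\models D$, all targets imply it. Otherwise let $J$ satisfy $B$ and falsify $D$. If $b\ne q$, making $q$ true in $J$ shows that no target implies $D$. So let $b=q$.

Let $G$ consist of the start, step and link clauses, and put $E=E_G(A)$ and $M=M(A,E)$. Since $M$ maps to $J$, it violates $D$ and satisfies the sort clauses. It satisfies $G$ by the definition of $E$.

*Case 1: $E$ contains the start equation and all $N$ link equations.* Then the antecedent of some $C_z$ holds in $M$. It therefore holds in every model of $B$ that falsifies $D$. By Lemma 9, every target implies $D$.

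*Case 2: one of these equations is missing.* Consider rewriting a $\sigma$-word $w$ with equations of $E$. The only sides of equations whose innermost symbol is some $c_l$ are the constants $c_l$ and the term $g(c_0)$. The start equation is never used, because either it is missing or a missing link prevents $c_N$ from becoming $c_0$.

So every term congruent to $w$ arises by replacing $c_N$ with some $c_l$. If $\sigma$ is not mentioned, no such term occurs in $A$, and $p_{L+1}(w)$ is false in $M$. Thus $M$ satisfies $T_\sigma$, and $T_\sigma\not\models D$. ■

**Lemma 11** *Let $K=L\log_2\nu$, and let $H$ have at most $\nu^L$ clauses. Then one of the following holds.*

1. *$H\not\models C_z$ for some $z$.*
2. *Some clause with at most $(N+L+2)(K+2)^{L+1}$ terms is implied by $H$ and by at most $K^L$ of the targets.*

**Proof.** If some $M_z$ satisfies $H$, the first alternative holds. Otherwise some clause $D$ of $H$ is violated by at least $2^N/\nu^L=2^{N-K}$ of the $M_z$. If $D$ contains $f_{i\beta}$, it can be violated only when $z_i=\beta$. Hence $D$ contains at most $K$ distinct letters.

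Fix a violation of $D$ in some $M_z$. Every element of $M_z$ is the value of a constant. Replace each variable of $D$ by a constant with the same value, obtaining $D'$. Then $H\models D'$ and $M_z$ violates $D'$.

Every term of $D'$ is matched in $M_z$. It therefore consists of one of the $N+L+2$ constants under at most $L+1$ unary symbols, each of which is $g$ or a letter of $D$. This gives the bound on terms.

Delete from $M_z$ the entries of all letters absent from $D'$. The result still violates $D'$ and satisfies $B$. It satisfies $T_\sigma$ unless some $\sigma$-word uses only letters of $D'$. That happens for at most $K^L$ sequences $\sigma$. ■

**Theorem 12** *For fixed $t\ge4$ and $\varepsilon>0$, no learner has cost $O(n^{t-2-\varepsilon})$. This holds even for fully inequated, non-recursive targets with at most one variable per clause and all arities at most one.*

**Proof.** On a membership query, the teacher removes the mentioned sequences and answers by Lemma 10. On an equivalence query it applies Lemma 11. It returns either $C_z$, or the clause of the second alternative after removing the targets that imply it.

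A query of cost $x$ removes at most $xK^L$ sequences. So the teacher can continue, consistently with some target, until the cost reaches $(\nu/K)^L$.

For fixed $t$, we have $m,s,d=O(\nu)$, and up to that moment $e=O(\nu\log^{L+1}\nu)$. The cost is therefore at least $n^{L-o(1)}$ as $\nu$ grows. ■

In particular, no bound of the form $F(t)\,n^{O(1)}$ is possible, for any function $F$.

Theorem 31 of [AK00a] learns these same targets at polynomial cost, under the assumption that all examples are fully inequated. Theorem 12 shows that this assumption cannot be dropped. The learner gains nothing by adding the inequalities to $C_z$ itself, since the resulting clause already follows from $B$.

## 6 Running time

For fixed $t$ the cost in Theorem 6 is polynomial, but step 2(a) needs a search. We show that no short learner avoids it unless NP = RP. The difficulty is that the membership oracle might do the search for the learner. We use a chain of equations to keep that oracle easy to simulate.

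Let $\varphi$ be a conjunction of *constraints*, each a disjunction of three literals over $v_1,\dots,v_N$. Suppose $\varphi$ has exactly one satisfying assignment $w$. Put $R=3N+7|\varphi|$, where $|\varphi|$ is the number of constraints.

The signature has predicates $q,y_{j\beta},\lambda_{j\beta}$ of arity $0$ and unary predicates $p,r$. Its constants are $o_j,o'_j$ and $c_0,\dots,c_R$. Here $1\le j\le N$ and $\beta\in\{0,1\}$. Each constraint $\kappa$ has unary functions $g_{\kappa,0},\dots,g_{\kappa,3}$. Let $B$ consist of the clauses
$$\begin{array}{ll}
(1)&r(o_j),\,p(o'_j),\ o_j\ne o'_j\to y_{j0},\\
(2)&r(o'_j)\to y_{j1},\\
(3)&y_{j0},\,y_{j1}\to q,\\
(4)&y_{j\beta},\,p(g_{\kappa,i-1}(c_R)),\,p(g_{\kappa,i}(c_0)),\ g_{\kappa,i-1}(c_R)\ne g_{\kappa,i}(c_0)\to q,\\
(5)&r(g_{\kappa,3}(c_R))\to q,\\
(6)&\gamma,\,p(c_{l-1}),\,p(c_l),\ c_{l-1}\ne c_l\to q\qquad(1\le l\le R,\ \gamma\in\Gamma_l).
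\end{array}$$
There is one clause (4) for each $\kappa$ and $i\in\{1,2,3\}$, where $v_j=\beta$ falsifies the $i$th literal of $\kappa$. The sets $\Gamma_1,\dots,\Gamma_R$, whose members we call *keys*, are:

- a singleton for each unary atom in an antecedent of (1) or (4);
- the singleton $\{r(g_{\kappa,0}(c_0))\}$ for each $\kappa$;
- the pair $\{\lambda_{j0},\lambda_{j1}\}$ for each $j$.

The target $T$ is $B$ together with
$$(7)\quad y_{1w_1},\dots,y_{Nw_N}\to q.$$
Its clauses are ground and have at most four terms. The expression $B$ can be written down without knowing $w$.

For $z\in\{0,1\}^N$, let $A_z$ consist of the singleton keys, the atoms $\lambda_{jz_j}$, and all $p(c_l)$. Let $C_z$ be $A_z\to q$.

**Lemma 13** *$T\models C_z$. Moreover, some diagram $M_z$ satisfies $B$, violates $C_z$, and has the $\lambda_{jz_j}$ as its only $\lambda$-atoms.*

**Proof.** Suppose a model of $T$ falsifies $C_z$. By (6), $c_0=c_R$. By (1) and (2), there is an assignment $\alpha$ with every $y_{j\alpha_j}$ true. By (7), $\alpha\ne w$, so $\alpha$ falsifies some $\kappa$. The three clauses (4) for $\kappa$, with $c_0=c_R$, give $g_{\kappa,0}(c_0)=g_{\kappa,3}(c_R)$. Then (5) gives $q$, a contradiction.

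Let $E$ contain all equations of (6), the equations $o_j=o'_j$ with $w_j=1$, and the equations of (4) for the literals false under $w$. Put $M_z=M(A_z\cup\{y_{jw_j}:j\le N\},E)$. Clauses (1)–(4) and (6) hold by construction. Each $\kappa$ has a true literal, so $g_{\kappa,3}(c_R)$ is not congruent to $g_{\kappa,0}(c_0)$, and the antecedent of (5) is false. ■

**Lemma 14** *There is a polynomial time procedure which, given $\varphi$ and a clause $D$, either outputs $w$ or decides whether $T\models D$. If it answers "Yes", then $B\models D$ or the antecedent of $D$ contains $\lambda_{j0}$ or $\lambda_{j1}$ for every $j$.*

**Proof.** Let $D$ be $A,\Delta\to b$.

If $b\ne q$, let $B'$ consist of (1) and (2), and let $E_0=\emptyset$. Here $T\models D$ if and only if $B'\models D$, because $q$ can be made true in any countermodel.

If $b=q$, let $B'=B$ and $E_0=E_G(A)$, where $G$ is the set of clauses (6). Suppose $E_0$ contains all $R$ equations. Then some $A_z$ holds in $M(A,E_0)$, and hence in every model of $B$ falsifying $D$. By Lemma 13 the answer is "Yes", and $A$ contains the required $\lambda$-atoms.

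We may therefore assume that $c_0\not\approx c_R$, where $\approx$ is the congruence generated by $E_0$.

Call $j$ *active* if $r(o_j),p(o'_j)\in A$. For $\alpha\in\{0,1\}^N$, let $Y_\alpha$ contain the $y$-atoms of $A$, the atom $y_{j\alpha_j}$ for each active $j$, and $y_{j1}$ whenever $r(o'_j)\in A$. Let $E_\alpha$ consist of:

- the equations of $E_0$;
- $o_j=o'_j$ for each active $j$ with $\alpha_j=1$;
- the equation of each clause (4) of $B'$ whose $y$-atom is in $Y_\alpha$ and whose $p$-atoms hold in $M(A,E_0)$.

Put $P_\alpha=M(A\cup Y_\alpha,E_\alpha)$.

Call the terms on either side of the inequalities of (1) and (4) *ends*. Since $c_0\not\approx c_R$, the ends are pairwise distinct modulo $\approx$. Each belongs to one equation. All function symbols have arity at most one, so a term has at most one subterm that is an end modulo $\approx$. This gives the following description.

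(∗) The class of a term in $P_\alpha$ is its $\approx$-class, unless it contains an end whose equation is in $E_\alpha$. In that case its class also includes the one $\approx$-class obtained by exchanging that end for its partner.

**Claim 1** *$P_\alpha$ satisfies the clauses of $B'$ of types (1), (2), (4) and (6).*

*Proof.* If the antecedent of (1) holds, then $j$ is active and $\alpha_j=0$, so $y_{j0}$ holds. If $r(o'_j)$ holds, then either it is in $A$, or $j$ is active with $\alpha_j=1$. In both cases $y_{j1}$ holds.

Suppose the antecedent of (4) holds. Its equation is then absent from $E_\alpha$, so by (∗) its $p$-atoms already hold in $M(A,E_0)$. But this puts the equation in $E_\alpha$, a contradiction.

An equation between ends is added only when the keys on those ends already hold in $M(A,E_0)$. By (∗), no further key and no further $p(c_l)$ becomes true. So (6) holds by the choice of $E_0$. □

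Call $\alpha$ *good* if, in $P_\alpha$, the inequalities of $\Delta$ are true, $b$ is false, and the antecedents of the clauses (3) and (5) of $B'$ are false.

**Claim 2** *$B'\not\models D$ if and only if some $\alpha$ is good.*

*Proof.* If $\alpha$ is good, then $P_\alpha$ violates $D$, and by Claim 1 it satisfies $B'$.

Conversely, let $J$ satisfy $B'$ and falsify $D$. Set $\alpha_j=1$ exactly when $o_j=o'_j$ in $J$. Clauses (1) and (2) make $Y_\alpha$ true in $J$. When $b=q$, clauses (6) and (4) force the remaining equations of $E_\alpha$. So $P_\alpha$ maps to $J$, and $\alpha$ is good. □

The presence of a given atom in $Y_\alpha$, or of a given equation in $E_\alpha$, depends on at most one bit of $\alpha$. By (∗), the same holds for each individual condition in the definition of a good vector. For (3), both atoms depend on the same bit. Evaluating each condition at the zero vector and the $N$ unit vectors therefore determines it. So in polynomial time we find a good vector or see that none exists.

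If none exists, answer "Yes". If $\alpha$ is good and $b\ne q$, answer "No". If $\alpha$ is good and $b=q$, then $Y_\alpha$ has at most one atom for each $j$. If these atoms spell a satisfying assignment of $\varphi$, output it. Otherwise $P_\alpha$ also satisfies (7), and the answer is "No". ■

We use the theorem of Valiant and Vazirani [VV86] in the following form. If a randomised polynomial time algorithm finds, with probability at least $2/3$, the satisfying assignment of every uniquely satisfiable 3-CNF formula, then NP = RP.

**Theorem 15** *Fix $t\ge4$. A short learner that runs in randomised polynomial time and succeeds with probability at least $2/3$ exists if and only if NP = RP. The same holds for ground targets with at most one inequality per clause.*

**Proof.** If NP = RP, then NP search problems can be solved in randomised polynomial time. Run Figure 1, solving step 2(a) in iteration $i$ with failure probability at most $2^{-i-2}$.

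Conversely, given such a learner and a uniquely satisfiable $\varphi$, simulate a teacher for $T$ and stop as soon as $w$ is found. Answer membership queries by Lemma 14.

For a hypothesis $H$, apply Lemma 14 to each clause. If a clause is not implied, return it. Otherwise each clause either follows from $B$ or has a $\lambda$-atom for every $j$ in its antecedent. A clause of the first kind is violated by no $M_z$. A clause of the second kind can be violated by at most one $M_z$, and this $z$ can be read from it. If $H$ has fewer than $2^N$ clauses, choose a different $z$ and return $C_z$, which is a counterexample by Lemma 13. If it has at least $2^N$ clauses, find $w$ by exhaustive search, in time polynomial in the sizes of $H$ and $\varphi$.

The learner is short, so all counterexamples have polynomial size and the simulation takes polynomial time. Its answers are correct for $T$, and it never accepts a hypothesis. Hence it stops with $w$ with probability at least $2/3$, and NP = RP. ■

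## 7 Comparison of results

| | Targets | Examples | Cost |
|---|---|---|---|
| [AK00a, AK02] | plain | plain | at most $t^{O(k)}n^{O(1)}$ |
| [AK00a, AK00b] | fully inequated | fully inequated | at most $t^{O(k)}n^{O(1)}$ |
| Theorem 6 | any inequalities | any inequalities | at most $t^{O(t)}n^{t+5}$ |
| Theorem 12 | fully inequated, $k=1$ | any inequalities | at least $n^{t-2-o(1)}$ for fixed $t$ |
| Theorem 8 | ground, one inequality | any inequalities | at least $(t/2)^{t/2}$ for short learners |

In the table, arity is constant and the first two rows take $k\ge1$. At both extremes the exponent is governed by the number of variables. Once clauses may carry any set of inequalities, it is governed by the number of terms, and Theorems 6 and 12 determine it up to an additive constant. For fixed $t$, both extremes are learnable in polynomial time, whereas for short learners of the whole class this requires NP = RP.

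The lower bounds charge for the size of queries as well as their number. They concern hypotheses written in the language of the targets, which has inequalities but no equations in antecedents. They leave open what a learner could achieve if it were allowed to state equations.
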